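# When Does the Combination Projection Method Have a Closed Form? A Classification of Translation-Invariant Constraint Classes in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each step of the combination projection method projects onto the level set of a convex combination of constraint functions. For balls and half-spaces this projection is explicit. We determine when else it is. Consider a class of convex functions on $\mathbb R^n$ that is closed under translations and convex combinations. Assume that some member takes both signs and has a level set other than a half-space or a slab. No smoothness is assumed. By a closed form we mean an exact computation, from the point and a bounded number of real parameters, by finitely many arithmetic operations, exponentials and logarithms. We prove that the members taking both signs have closed-form projections if and only if the class consists of polynomials of degree at most two and their level sets are, up to cylindrical factors, half-spaces, paraboloids of revolution, or ellipsoids with at most two axis lengths. If polynomial root-finding is also allowed, exactly the classes of polynomials of bounded degree qualify. For $n\ge3$, balls and half-spaces are the only rotation-invariant possibility with a closed form.

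**Keywords:** convex feasibility problem; combination projection method; closed-form projection; exponential polynomial; Galois group

**MSC:** 90C25; 52A20; 39B22; 12F10

## 1. Introduction

Let $n\ge 2$. For a convex function $f:\mathbb R^n\to\mathbb R$, write
$$H_f:=\{x\in\mathbb R^n\mid f(x)\le0\},$$
and let $P_f$ be the Euclidean projection onto $H_f$. The convex feasibility problem asks for a common point of level sets $H_{c_1},\dots,H_{c_m}$, and projection methods are a standard way to find one [1].

He and Dong [2] introduced the *combination projection method* (CPM), whose iteration is
$$x^{k+1}=P_{f_k}(x^k),\qquad f_k=\sum_{i:\,c_i(x^k)>0}\beta_i^{(k)}c_i, \tag{1}$$
with positive weights summing to one. For linear inequalities this is a surrogate constraint step, as in Yang and Murty [3]. The step is cheap when $P_{f_k}$ is explicit. He and Dong showed that this happens for the functions $\|x-a\|^2-r^2$ and $\langle v,x\rangle-d$, whose combinations again define balls and half-spaces [2] (Lemma 4 and Remark 1). When no closed form is available, they linearize $f_k$.

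Many other sets, such as boxes and second-order cones, have explicit projections, and each has many defining functions. It is therefore natural to ask: *for which constraints does an explicit projection survive the combination step?*

Earlier work treats projections onto individual level sets. Friedlander et al. [4] reduced them to scalar problems involving proximal maps. Dizon et al. [5] gave semidefinite programming formulas for SOS-convex polynomials. Bauschke et al. [6] reduced the projection onto a rectangular hyperbolic paraboloid to a quintic or cubic equation, and Draisma et al. [7] studied the algebraic degree of nearest-point problems in general. Closed forms have been ruled out for particular geometric problems by Bajaj [8], using Galois theory, and by Wang and Lim [9], using differential Galois theory. We know of no earlier classification for the CPM. The difficulty is that the defining functions are arbitrary convex functions, so at first there is no equation to which such theories apply.

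The purpose of this paper is to answer the question for classes of constraints closed under translations and convex combinations. Under the nontriviality assumption in the abstract, we obtain three nested characterizations:

- The level sets depend on finitely many parameters exactly when the class spans a finite-dimensional space of exponential polynomials (Theorem 1).
- The projections have a closed form with polynomial root-finding exactly when that space consists of polynomials (Theorem 2).
- They have a closed form without root-finding exactly for the quadratic classes listed in Theorem 3.

## 2. Preliminaries

For complex vectors, $a\cdot b=\sum a_ib_i$. We use the following terms.

- A convex function $f:\mathbb R^n\to\mathbb R$ is *admissible* if it takes both signs. Then $\partial H_f=\{f=0\}$, and $f$ takes both signs near each of its zeros.
- $L_f$ is the space of directions along which $f$ is constant. For admissible $f$ it is the lineality space of $H_f$ [10] (Section 8). Such an $f$ is *flat* if $L_f$ has codimension one, that is, if $H_f$ is a half-space or a slab.
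- A *class* is a set $\mathcal C$ of convex functions on $\mathbb R^n$ closed under translations $f\mapsto f(\cdot+v)$ and under convex combinations. Its linear span is denoted by $V$.
- A class is *nontrivial* if it has an admissible member that is not flat.

**Definition 1.** *A class $\mathcal C$ has a **closed form** if there is an integer $N$ with the following property. For each admissible $f\in\mathcal C$ there is $\theta\in\mathbb R^N$ such that, for every $u\in\mathbb R^n$, the coordinates of $P_f(u)$ can be obtained from $1$ and the coordinates of $\theta$ and $u$ by finitely many arithmetic operations, exponentials and logarithms in $\mathbb C$. It has a **closed form with roots** if we may also take a root of any nonzero polynomial whose coefficients have already been obtained.*

For a ball, $\theta$ is the center and the radius. In general, $\theta$ may depend on $f$ in any way. The operations, their number and the branches of the logarithms may depend on both $f$ and $u$. Thus radicals, trigonometric functions and arbitrary case distinctions are all allowed.

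**Lemma 1.** *Let $f$ be admissible and not flat, and put $E=L_f^\perp$.*

(i) *$\partial H_f$ is connected, and its unit normals cover a nonempty open subset of the unit sphere of $E$.*

(ii) *$\partial H_f+\partial H_f$ has nonempty interior.*

(iii) *If $f$ is real-analytic, no open piece of $\partial H_f$ lies in a hyperplane. Moreover, $P_f$ is analytic on the connected set $\mathbb R^n\setminus H_f$, and it continues analytically across each boundary point as the nearest-point map of $\partial H_f$.*

**Proof.** The set $H_f\cap E$ contains no line, and $\dim E\ge2$. Its boundary is therefore homeomorphic to a sphere of positive dimension or to a Euclidean space. Every unit vector interior to the polar of its recession cone is a normal. This gives (i).

Let $z$ be interior to $H_f$ and let $\gamma$ be the gauge of $H_f-z$. The odd function $\gamma(e)-\gamma(-e)$ vanishes at some unit vector $e\in E$, and $\gamma(e)>0$ because $e\notin L_f$. The boundary points $z\pm e/\gamma(e)$ have sum $2z$, which proves (ii).

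If an analytic $f$ vanished on an open piece of a hyperplane, it would vanish on the whole hyperplane and be flat. Finally, let $\nu$ be the outer unit normal. By convexity, $(x,s)\mapsto x+s\nu(x)$ is an analytic local diffeomorphism at each point of $\partial H_f\times[0,\infty)$. This gives (iii). □

An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(x)e^{\lambda\cdot x}$ with polynomials $p_\lambda$ and exponents $\lambda\in\mathbb C^n$. We need three known results.

**Lemma 2** ([11]). *The complexification of a finite-dimensional translation-invariant space of continuous functions on $\mathbb R^n$ has the form $\bigoplus_\lambda e^{\lambda\cdot x}W_\lambda$, where each $W_\lambda$ is a nonzero space of polynomials closed under differentiation. In particular, $1\in W_\lambda$.*

**Lemma 3** (Ax [12]). *Let $y=(y_1,\dots,y_k)$ be holomorphic germs in $s$ variables, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(y,e^y)\ge k+\operatorname{rank}Dy$.*

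Consequently, for any tuple $w$ of germs whose Jacobian has rank $s$,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w,y,e^y)\ge k+s. \tag{2}$$
Indeed, choose $s$ of the $w_i$ with Jacobian of rank $s$. Append multiples $\alpha_iw_i$ to $y$, avoiding the countably many $\alpha_i$ that destroy independence. Apply Lemma 3 and discard the $s$ functions $e^{\alpha_iw_i}$.

**Lemma 4** (uniform position; [13] (Chapter III, Section 1) and [14]). *Let $\varphi_0,\dots,\varphi_r\in\mathbb C[\tau]$, $r\ge2$, be linearly independent polynomials of maximal degree $d$ with no common zero. Suppose that their ratios generate $\mathbb C(\tau)$. Then $\varphi_0+s_1\varphi_1+\dots+s_r\varphi_r$ has Galois group $S_d$ over $\mathbb C(s_1,\dots,s_r)$.*

Next we pass from computations to fields of functions. Given holomorphic germs $a_1,\dots,a_M$ in the variables $u=(u_1,\dots,u_n)$, put
$$F_0=\mathbb C(u),\qquad F_k=F_{k-1}(a_k,e^{a_k}).$$
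They form a *tower* if, for each $k$, one of $a_k,e^{a_k}$ is algebraic over $F_{k-1}$. The tower is *strict* if one of them lies in $F_{k-1}$.

For a finite-dimensional $\mathbb Q$-space $Y$ of germs modulo constants, put
$$\delta(Y)=\operatorname{trdeg}_{\mathbb C(u)}\mathbb C(u,Y,e^Y)-\dim Y.$$
This is the predimension used in the theory of exponential fields [15]. By (2) and the submodularity of transcendence degree,
$$\delta(Y)\ge0,\qquad \delta(Y+Y')+\delta(Y\cap Y')\le\delta(Y)+\delta(Y'). \tag{3}$$
Part (ii) of the next lemma is classical; see [16].

**Lemma 5.** *For a tower, let $T_k$ be the $\mathbb Q$-span of $a_1,\dots,a_k$ modulo constants.*

(i) *$\delta(T_k)=0$ for all $k$.*

(ii) *If the tower is strict, every element of $F_M$ algebraic over $\mathbb C(u)$ has a solvable Galois group over $\mathbb C(u)$.*

**Proof.** If $T_k=T_{k-1}$, then $a_k$ and a power of $e^{a_k}$ lie in $F_{k-1}$, so $F_k/F_{k-1}$ is cyclic. Otherwise the dimension grows by one and the transcendence degree by at most one. Hence (i) follows from (3).

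In a strict tower, the steps of the second kind are therefore purely transcendental. The last term of the derived series of the Galois group survives both kinds of base extension, so it fixes the given element. It is normal, so it fixes all the conjugates and is trivial. □

We say that $\mathcal C$ has *finitely many parameters* if, for some $k$, the set
$$\Sigma_k=\bigcup\{(\partial H_f)^k\mid f\in\mathcal C\text{ admissible}\}\subset(\mathbb R^n)^k$$
has empty interior. For circles in the plane, $k=4$ works.

**Lemma 6.** *Suppose that $\mathcal C$ has a closed form with roots.*

(i) *$\Sigma_k$ has measure zero for $k>N$.*

(ii) *If $f\in\mathcal C$ is admissible, analytic and not flat, then at some point outside $H_f$ the coordinates of $P_f$ are algebraic over the top field of a tower. If $\mathcal C$ has a closed form, they lie in the top field of a strict tower.*

**Proof.** There are countably many finite sequences of operations. We may assume that all roots taken are simple, by passing to a derivative of the polynomial.

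Fix one sequence and consider its runs, each consisting of a complex input and all intermediate values. By the implicit function theorem, they form a second countable complex manifold that projects locally biholomorphically to the inputs. Thus there are countably many holomorphic maps $\Phi_j$, defined on balls of $\mathbb C^{N+n}$ and having holomorphic intermediate values, such that each $P_f(u)$ equals some $\Phi_j(\theta,u)$.

(i) Every normal ray of $H_f$ contains a point with an integer coordinate. So each point of $\partial H_f$ is $P_f(u)$ for a point $u$ on one of countably many fixed hyperplanes. Hence $\Sigma_k$ is covered by countably many smooth images of open subsets of $\mathbb R^{N+k(n-1)}$, and $N+k(n-1)<kn$.

(ii) In a ball outside $H_f$, the map $P_f$ agrees with some $\Phi_j(\theta,\cdot)$ on a set of positive measure. By analyticity, they agree on an open set. The exponentials and logarithms in $\Phi_j$ give the tower. □

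## 3. The Classes for Which the CPM Has a Closed Form

### 3.1. Finitely Many Parameters

**Theorem 1.** *A nontrivial class has finitely many parameters if and only if $\dim V<\infty$. In that case, all its members are exponential polynomials.*

**Proof.** If $\dim V=k<\infty$, Lemma 2 shows that $V$ consists of exponential polynomials. For a basis $g_1,\dots,g_k$, the determinant $\det(g_l(x_j))$ is then a nonzero analytic function vanishing on $\Sigma_k$.

Conversely, suppose that $\Sigma_k$ has empty interior. Fix an admissible $f_0\in\mathcal C$ that is not flat, and let $\mathrm{ev}_x\in V^*$ be evaluation at $x$. We claim that the functionals $\mathrm{ev}_x$, $x\in\partial H_{f_0}$, span a space of dimension less than $k$.

Otherwise there are $x_1,\dots,x_k\in\partial H_{f_0}$ and $g_1,\dots,g_k\in\mathcal C$ with $\det(g_l(x_j))\ne0$. For small $\eta>0$, the function $f_0+\eta\sum_lg_l$ is admissible and has zeros $y_j$ so close to $x_j$ that $\det(g_l(y_j))\neq0$. For every tuple $(y_j')$ near $(y_j)$, the linear system
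$$f_0(y'_j)+\sum_{l=1}^k\varepsilon_lg_l(y'_j)=0,\qquad j=1,\dots,k,$$
has a solution near $(\eta,\dots,\eta)$. The function $f_0+\sum\varepsilon_lg_l$ is a positive multiple of an admissible member of $\mathcal C$. Thus $\Sigma_k$ has an interior point, a contradiction.

By the claim, there are finitely many points $x_i$ and coefficients $b_i(x)$ with $\mathrm{ev}_x=\sum_ib_i(x)\mathrm{ev}_{x_i}$ for $x\in\partial H_{f_0}$. Using translation invariance twice gives
$$g(x+y)=\sum_{i,j}b_i(x)b_j(y)\,g(x_i+x_j),\qquad g\in V,\quad x,y\in\partial H_{f_0}.$$
By Lemma 1(ii), the space $M(B)=\operatorname{span}\{\mathrm{ev}_x\mid x\in B\}$ is finite-dimensional for some open ball $B$.

Choose $B$ to minimize this dimension, and let $B'$ be the concentric ball of half the radius. Then $M(B')=M(B)$. Small translations map $M(B')$ into $M(B)$, so $M(B)$ is invariant under small translations and hence under all translations. It therefore contains every $\mathrm{ev}_x$, and $\dim V\le\dim M(B)$. □

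**Remark 1.** *Let $c$ be admissible, not flat, and not an exponential polynomial. In the proof we may take $f_0=c$ and let the $g_l$ be translates of $c$. Combinations of $m$ translates then pass through an open set of $(m-1)$-tuples. By the count in Lemma 6(i), any exact computation of their projections as in Definition 1 needs $N\ge m-1$.*

When $\mathcal C$ is nontrivial and $\dim V<\infty$, the convex cone generated by $\mathcal C$ lies in the closure of its interior in $V$. Taking both signs and having two independent gradients are open conditions. We may therefore fix a nonempty open set
$$\Omega\subset V$$
consisting of positive multiples of admissible, non-flat members of $\mathcal C$.

### 3.2. Closed Forms with Roots

The first half of the next proof is in the spirit of Risch's work on elementary functions with elementary inverses [17].

**Lemma 7.** *Let $f$ be an admissible, non-flat exponential polynomial. Suppose that at some point outside $H_f$ the coordinates of $P_f$ are algebraic over the top field of a tower. Then a nonzero polynomial vanishes on $\partial H_f$.*

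**Proof.** Suppose not. Then $f$ is not a polynomial. Let $\lambda_1,\dots,\lambda_r$ be a basis of the additive group generated by its exponents. Put $x=P_f(u)$ and $y_j=\lambda_j\cdot x$, and let $Y$ be the $\mathbb Q$-span of the $y_j$ modulo constants. By Lemma 1(iii), $\dim Y=r\geq 1$.

*Step 1: an algebraic quantity.* For an analytic multiplier $t=t(u)$,
$$x+t\nabla f(x)=u,\qquad f(x)=0. \tag{4}$$
Thus $\mathbb C(u,y,e^y)\subset\mathbb C(x,t,e^y)$. The latter field has transcendence degree at most $n+r$ over $\mathbb C$, because $f(x)=0$ is a nontrivial relation among its $n+r+1$ generators. Hence $\delta(Y)=0$.

Append $y_1,\dots,y_r$ to the tower, and take the first $k$ with $T_k\cap Y\ne0$. This intersection is spanned by one germ
$$\rho(u)=\lambda\cdot P_f(u),$$
where $\lambda\ne0$ is a rational combination of the $\lambda_j$. By (3) and Lemma 5(i), $\delta(\mathbb Q\rho)=0$. So $\mathbb C(u,\rho,e^\rho)$ has transcendence degree one over $\mathbb C(u)$.

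Modulo $T_{k-1}$, the germ $\rho$ is a nonzero rational multiple of $a_k$. Hence one of $\rho,e^\rho$, call it $\varphi$, is algebraic over $F_{k-1}$. By Lemma 5(i), the other is not. If $\varphi$ were transcendental over $\mathbb C(u)$, both would be algebraic over $\mathbb C(u,\varphi)$ and hence over $F_{k-1}$. Therefore $\varphi$ is algebraic over $\mathbb C(u)$.

*Step 2: the normals.* By Lemma 1(iii), $\rho$ continues to a neighborhood of each boundary point, and $\varphi$ remains algebraic there. On $\partial H_f$,
$$\nabla\rho=\lambda-(\lambda\cdot\nu)\nu. \tag{5}$$
An algebraic germ vanishing on a piece of $\partial H_f$ vanishes identically. Otherwise the constant coefficient of its minimal polynomial, with denominators cleared, would be a nonzero polynomial vanishing on that piece and hence on the connected analytic hypersurface $\partial H_f$.

If $\varphi=\rho$, apply this to $\rho(u)-\lambda\cdot u$. Then (5) gives $\lambda\cdot\nu=0$.

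If $\varphi=e^\rho$, then $\nabla\rho=\nabla\varphi/\varphi$ is algebraic. By (5), the identity $\nabla\rho\cdot\nabla\rho=\lambda\cdot\nabla\rho$ holds on $\partial H_f$, so it holds identically. The gradient field $X=2\nabla\rho-\lambda$ then satisfies $X\cdot X=\lambda\cdot\lambda$. Differentiating gives $(DX)X=0$, so $X$ and $\nabla\rho$ are constant along the complex line $u+sX(u)$. Consequently,
$$\varphi(u+sX(u))=\varphi(u)\exp\big(s\,\lambda\cdot\nabla\rho(u)\big).$$
For generic $u$, the left side is algebraic in $s$. Hence $\lambda\cdot\nabla\rho\equiv0$, and (5) gives $(\lambda\cdot\nu)^2=\lambda\cdot\lambda$.

In both cases $(\lambda\cdot\nu)^2$ is a constant $\kappa$. By Lemma 1(i), $(\lambda\cdot v)^2=\kappa\|v\|^2$ on $E=L_f^\perp$. The exponents of $f$ annihilate $L_f$, so the left side is a quadratic form of rank one on $E$. The right side has rank zero or $\dim E\ge2$, a contradiction. □

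**Theorem 2.** *A nontrivial class has a closed form with roots if and only if it consists of polynomials of bounded degree.*

**Proof.** For polynomials, let $\theta$ be the list of coefficients of $f$. The point $P_f(u)$ is definable over $\mathbb Q(\theta,u)$ in the real field. By the Tarski–Seidenberg theorem, its coordinates are algebraic over $\mathbb Q(\theta,u)$. This proves sufficiency.

For necessity, Lemma 6 and Theorem 1 show that $V$ is a finite-dimensional space of exponential polynomials. By Lemmas 6 and 7, for each $f\in\Omega$ a nonzero polynomial vanishes on $\partial H_f$.

Write $f=\sum_\mu p_\mu e^{\mu\cdot x}$, and let $w$ be a local analytic parametrization of $\partial H_f$. Then $\mathbb C(w)$ has transcendence degree $n-1$. With $\lambda_j$ as in Lemma 7, inequality (2) for $s=n-1$ shows that the germs $e^{\lambda_j\cdot w}$ are algebraically independent over $\mathbb C(w)$. Since $f(w)=0$,
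$$p_\mu=0\ \text{ on }\partial H_f\qquad\text{for every exponent }\mu\text{ and every }f\in\Omega. \tag{6}$$

Suppose that $V$ has an exponent $\lambda\ne0$. By Lemma 2, $h=\operatorname{Re}e^{\lambda\cdot x}$ belongs to $V$.

Assume first that $V$ also has an exponent $\mu\notin\{\lambda,\bar\lambda\}$, and choose $f\in\Omega$ with $p_\mu\ne0$. The zeros of $h$ form a locally finite union of hyperplanes, so $h(x_0)\ne0$ for some $x_0\in\partial H_f$. Every $x$ near $x_0$ is a zero of $f+\varepsilon h\in\Omega$, where $\varepsilon=-f(x)/h(x)$. All these functions have the same coefficient $p_\mu$. By (6), it vanishes near $x_0$, a contradiction.

Otherwise, each $f\in\Omega$ has the form $\operatorname{Re}(p(x)e^{\lambda\cdot x})$. If $\operatorname{Re}\lambda\ne0$, then $f$ tends to zero along all rays in some fixed direction, and convexity gives $f\ge0$. If $\operatorname{Re}\lambda=0$, then $f$ changes sign infinitely often on some line. Neither is possible for an admissible convex function. Hence $0$ is the only exponent. □

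### 3.3. Closed Forms

For a real polynomial $f(x)=\frac12\langle Ax,x\rangle+\langle b,x\rangle+\gamma$ with $A$ symmetric, define
$$d(f)=2\,\#\{\text{distinct nonzero eigenvalues of }A\}+\begin{cases}0,&b\in\operatorname{ran}A,\\1,&b\notin\operatorname{ran}A.\end{cases}$$

**Theorem 3.** *A nontrivial class has a closed form if and only if all its members are polynomials of degree at most two and $d(f)\le4$ for every admissible member $f$.*

Up to an orthogonal product with a subspace, the permitted level sets are as follows.

| $d(f)$ | $H_f$ |
|---|---|
| 1 | half-line (giving a half-space) |
| 2 | ball, including an interval |
| 3 | solid paraboloid of revolution |
| 4 | ellipsoid with exactly two axis lengths |

To exclude higher degrees, we rescale elements of $V$ until they approach a simple, possibly nonconvex, polynomial whose Galois group can be computed.

Let $f$ be a complex polynomial with $f(x)=0$. Call $(f,x,t)$ *regular* if the Jacobian of system (4) with respect to $(x,t)$ is invertible. Then (4) defines an algebraic germ $\xi(u)=(x(u),t(u))$ near $u=x+t\nabla f(x)$, and $t(u)\in\mathbb C(u,x(u))$.

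Call the triple *unsolvable* if it is regular and the normal closure of $\mathbb C(u,\xi)/\mathbb C(u)$ has an unsolvable Galois group. Call $f$ *unsolvable* if it belongs to such a triple. This property is preserved by rigid motions, dilations and the addition of unused orthogonal variables.

**Lemma 8.** *Let $f=\frac12\sum a_ix_i^2+b\cdot x+\gamma$ be real, with $a_ib_i=0$ for all $i$ and $(b,\gamma)\ne0$. Where all $1+ta_i\neq0$, system (4) reduces to a polynomial equation of degree $d(f)$ in $t$. If $d(f)\ge5$, its Galois group over $\mathbb C(u)$ contains the alternating group, and $f$ is unsolvable.*

**Proof.** We have $x_i=(u_i-tb_i)/(1+ta_i)$. Substitution gives the familiar secular equation
$$\sum_\alpha\frac{s_\alpha}{(1+\alpha t)^2}-\|b\|^2t+\gamma+b\cdot u=0,\qquad s_\alpha=\frac\alpha2\sum_{a_i=\alpha}u_i^2, \tag{7}$$
where $\alpha$ runs over the distinct nonzero $a_i$. Multiplying by $D=\prod_\alpha(1+\alpha t)^2$ gives a polynomial of degree exactly $d(f)$ for every $u$.

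Let $d(f)\ge5$. Consider the polynomials $D$ and $D/(1+\alpha t)^2$, together with $tD$ if $b\ne0$. They are independent and have no common zero. Their ratios generate $\mathbb C(t)$, since $t$ is a linear combination of $1$, $(1+\alpha t)^2$ and $(1+\alpha't)^2$ for $\alpha\ne\alpha'$.

One of their coefficients in (7) is a nonzero constant, and the others are algebraically independent. By Lemma 4, the Galois group over the field of these coefficients is symmetric. The field $\mathbb C(u)$ is obtained from it by adjoining indeterminates and square roots, so the alternating group survives. For generic $u$, the roots are simple and give regular triples. □

**Lemma 9.** *Let $g\ne0$ be a real cubic form on a Euclidean space of dimension at least two. The space $W$ spanned by $g$, its first derivatives and the affine functions contains an unsolvable polynomial.*

**Proof.** *Dimension two.* According to the factorization of $g$, we choose $h\in W$ and a birational parametrization $X(\tau)$ of the irreducible cubic $h=0$. Here $\ell_1,\ell_2$ are independent real linear forms.

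(a) If $g=\ell_1^3$, take $h=\ell_2-\ell_1^3$ and $(\ell_1,\ell_2)=(\tau,\tau^3)$.

(b) If $g=\ell_1^2\ell_2$, take $h=(\ell_1^2-1)\ell_2-1$ and $(\ell_1,\ell_2)=(\tau,1/(\tau^2-1))$.

(c) If $g$ is squarefree, its partial derivatives are coprime. So $q=\partial_eg$ is squarefree and coprime to $g$ for generic real $e$. Take $h=g-q$ and $X(\tau)=\frac{q(1,\tau)}{g(1,\tau)}(1,\tau)$.

In each case $dX\ne0$ away from the poles of $X$ on the Riemann sphere. For generic $u$, consider $\Delta_u=(X-u)\cdot(X-u)$. Its poles have order $6$ in (a) and orders $2,2,2$ in (b). In (c) the orders are $2,2,2$, unless $g$ vanishes in the two conjugate isotropic directions, when they are $2,1,1$.

A rational differential has two fewer zeros than poles. Hence
$$\tfrac12d\Delta_u=X\cdot dX-u_1\,dX_1-u_2\,dX_2$$
has $d=5$ or $d=7$ zeros, and no zero is common to all $u$. Clearing denominators gives $\varphi_0+u_1\varphi_1+u_2\varphi_2$, where the $\varphi_j$ have maximal degree $d$ and no common zero.

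The $\varphi_j$ are independent, since otherwise the cubic would lie in a line or a conic. So they map onto a plane curve whose degree is at least two and divides $d$. Since $d$ is prime, this map is birational, and Lemma 4 gives the Galois group $S_d$. For generic $u$, the critical points of $\Delta_u$ are simple and lie over smooth points of $h=0$. They give regular triples. Since $\tau$ is a rational function of $X$, the polynomial $h$ is unsolvable.

*Dimension at least three.* Put $A(x)=\nabla^2g(x)$. This is the Hessian of the quadratic form $\partial_xg$, and $A(x)y=A(y)x$. If some $A(e)$ has three distinct eigenvalues, we can add an affine function to $\partial_eg$ so that Lemma 8 applies with $d\ge5$.

Suppose therefore that each $A(x)$ has at most two distinct eigenvalues. Let $e$ maximize $g$ on the unit sphere. The optimality conditions give $A(e)e=\alpha e$ with $\alpha>0$, and $A(e)\preceq\frac\alpha2I$ on $e^\perp$. Thus $A(e)=\beta I$ on $e^\perp$ for some $\beta<\alpha$. For $0\ne y\in e^\perp$,
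$$A(e+sy)=\begin{pmatrix}\alpha&s\beta y^\top\\ s\beta y&\beta I+sB(y)\end{pmatrix},$$
where $B(y)y'=B(y')y$ on $e^\perp$.

For small $s$, the largest eigenvalue is simple, so all the others equal one number $\mu(s)$ near $\beta$. Hence $A(e+sy)-\mu I$ has rank one, and
$$(\beta-\mu)I+sB(y)=\frac{s^2\beta^2}{\alpha-\mu}\,yy^\top .$$
Take traceless parts, divide by $s$, and let $s\to0$. This shows that $B(y)$ is scalar. Since $\dim e^\perp\ge2$, the same equation then gives $\beta=0$, and the symmetry of $B$ gives $B=0$. Thus $g$ is the cube of a linear form, and case (a) applies. □

**Lemma 10.** *Let $V$ be the span of a nontrivial class of polynomials of bounded degree. If $V$ has an element of degree at least three, then some unsolvable polynomial is a limit of polynomials $f_j(R_jx)$ with $f_j\in V$ and $R_j>0$.*

**Proof.** The space $V$ is closed under differentiation and contains $1$. Choose $c\in\Omega$ of degree $D\ge3$. By convexity, $D$ is even. Put
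$$Z=\{e\mid\partial_ec\text{ is constant}\},\qquad E=Z^\perp.$$
Then $c(x)=p(x_E)+\langle b,x\rangle$ with $b\in Z$.

We first show that $V$ contains all linear forms in $x_E$. Fix $0\ne e\in E$ and write $c(x+se)=\sum_{j\le k}c_j(x)s^j$ with $c_k\not\equiv0$. For points $x,x'$ and $0<\eta<1$, write $x=\eta x'+(1-\eta)x''$. Convexity gives
$$c(x+se)\le\eta\,c(x'+se/\eta)+(1-\eta)c(x'').$$
Divide by $s^k$, let $s\to\infty$, and then let $\eta\to1$. We obtain $c_k(x)\le c_k(x')$, so $c_k$ is constant. Since $e\notin Z$, we have $k\ge2$, and $k$ is even by convexity.

The functions $(c(x+se)-c_ks^k)/|s|^{k-1}$ are convex in $x$ and tend to $\pm c_{k-1}(x)$ as $s\to\pm\infty$. Hence $c_{k-1}=\partial_e^{k-1}c/(k-1)!$ is an affine element of $V$. It is constant along $Z$, and its derivative along $e$ is $kc_k\ne0$. The linear forms in $x_E$ belonging to $V$ thus have no common nonzero kernel vector in $E$, which proves the assertion.

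Suppose that $\dim E\ge2$. Some derivative $G$ of $c$ is a cubic polynomial in $x_E$. Let $g$ be its leading form. For a linear form $\ell$ in $x_E$, put
$$f_R=aR^{-3}G+R^{-2}\partial_eG+R^{-1}\ell+\gamma\in V.$$
Then $f_R(Rx)\to ag+\partial_eg+\ell+\gamma$ as $R\to\infty$. Lemma 9 applies.

Suppose that $\dim E=1$. Then $b\ne0$, since $c$ is not flat. In suitable orthonormal coordinates, $V$ contains $1,x_1,\dots,x_1^{D-1}$ and $x_1^D+b'x_2$ with $b'\ne0$. Put
$$f_R=(b'R)^{-1}(x_1^D+b'x_2)-R^{-3}x_1^3\in V.$$
As $R\to0$, we have $f_R(Rx)\to x_2-x_1^3$, which is case (a) of Lemma 9. □

**Lemma 11.** *Under the hypotheses of Lemma 10, there is $f\in\Omega$ such that the germ of $P_f$ at some point outside $H_f$ is algebraic with an unsolvable Galois group.*

**Proof.** We first show that, among triples with $f$ of bounded degree, unsolvability is an open condition. Let $\xi_1,\dots,\xi_d$ be the conjugates of the germ of an unsolvable triple, and let $G$ be its Galois group. Outside an algebraic hypersurface, they are distinct regular solutions of (4). Choose a base point there, close to the original point $u$. The group $G$ is generated by continuation along finitely many loops.

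By compactness and the implicit function theorem, a nearby polynomial has $d$ nearby regular solutions along these loops, permuted in the same way. One of them continues the germ of the nearby triple, and the others are its conjugates. The field they generate has a group of automorphisms over $\mathbb C(u)$ isomorphic to $G$. So $G$ is a subquotient of the new Galois group, which is therefore unsolvable.

By Lemma 10 and dilation invariance, some element of $V$ is now unsolvable. Consider
$$\mathcal E=\{(f,x,t)\in(V\otimes\mathbb C)\times\mathbb C^n\times\mathbb C\mid f(x)=0\}.$$
Choose a real basis of $V$ containing $1$, and solve $f(x)=0$ for the coefficient of $1$. This identifies $\mathcal E$ with a space $\mathbb C^M$, and its real triples with $\mathbb R^M$. Let $K$ be the countable field generated by the coefficients of the basis. Call a point *generic* if its $M$ coordinates are algebraically independent over $K$. Generic points are dense both in $\mathbb C^M$ and in $\mathbb R^M$.

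By openness, some generic point is unsolvable. An automorphism of $\mathbb C$ over $K$ carries it to any other generic point. Applied to the Taylor coefficients of $\xi$, such an automorphism preserves system (4), regularity and the Galois group. Hence every generic point is unsolvable.

Choose a real generic point with $f\in\Omega$ and $t>0$. By convexity, (4) is sufficient for optimality there. The germ $x(u)$ is therefore the germ of $P_f$. □

**Proof of Theorem 3.** A rigid motion puts an admissible polynomial of degree at most two into the form of Lemma 8. Let $\theta$ consist of this motion and the resulting coefficients. If $d(f)\le4$ and $u\notin H_f$, the multiplier is a root of (7) and can be found by radicals. This proves sufficiency.

Conversely, suppose that $\mathcal C$ has a closed form. By Theorem 2, it consists of polynomials of bounded degree. Let $f\in\mathcal C$ be admissible and not flat. The coordinates of $P_f$ are algebraic and analytic on the connected set $\mathbb R^n\setminus H_f$, so their minimal polynomials are the same at all its points. By Lemmas 6(ii) and 5(ii), their Galois groups are solvable.

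Lemma 11 now excludes elements of degree at least three from $V$. An admissible quadratic with $d(f)\ge5$ is not flat, and Lemma 8 excludes it. □

The first consequence is a converse of the ball lemma in [2].

**Corollary 1.** *Let $c$ be admissible and not flat. The class of convex combinations of translates of $c$ has a closed form if and only if $c$ is quadratic and $d(c)\le4$.*

**Proof.** Combining translates of a quadratic preserves $A$, and preserves $b$ modulo $\operatorname{ran}A$. Apply Theorem 3. □

**Corollary 2.** *Let $\mathcal C$ be a class that has an admissible member and is closed under rotations. For $n\ge3$, it has a closed form if and only if every member has the form $\alpha\|x\|^2+\langle b,x\rangle+\gamma$. For $n=2$, it has a closed form if and only if every member is a polynomial of degree at most two.*

**Proof.** Sufficiency follows from (7). For necessity, we may assume that some member $g$ is not affine. The directions along which $g$ is affine form a proper subspace. Choose rotated copies $g_j$ for which these subspaces have zero intersection. If $f_0\in\mathcal C$ is admissible and $\varepsilon>0$ is small, then $f_0+\varepsilon\sum g_j$ is admissible and not flat. So Theorem 3 applies, and all members have degree at most two.

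Let $n\ge3$ and suppose that some member has a nonscalar Hessian. Its trace is positive, and rotations act irreducibly on traceless symmetric matrices. Hence every symmetric matrix is the Hessian of an element of $V$. Some $f\in\Omega$ then has $n$ distinct nonzero eigenvalues, so $d(f)\ge6$, a contradiction. □

**Remark 2.** *The sign assumption matters. A combination of nonnegative functions with positive weights defines the intersection of their level sets. Thus the distance functions of axis-parallel boxes generate a class whose nonempty level sets are all boxes. Step (1) is then just the projection onto the intersection of the violated sets.*

## 4. Examples

**Example 1.** *Fix an orthogonal splitting $x=(x',x'')$ and consider*
$$\alpha\|x'\|^2+\beta\|x''\|^2+\langle b,x\rangle+\gamma,\qquad\alpha,\beta\ge0.$$

These functions form a class with $d\le4$. It contains the ball and half-space constraints of [2], together with aligned spheroids, cylinders and paraboloids. Every CPM step for a consistent mixture of them is computable by radicals. (A combination with minimum zero defines an affine subspace.)

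**Example 2.** *The four ellipsoids in Remark 2 of [2] combine to*
$$f=\tfrac54x_1^2+\tfrac{11}4x_2^2+\tfrac52x_3^2-\tfrac52.$$

Here $d(f)=6$, so no class containing them has a closed form. The step computed in [2] is explicit because its starting point lies on an axis of this ellipsoid.

**Example 3.** *For $n\geq2$, the theorems give the following answers for the class generated by the translates of $c$.*

| $c(x)$ | Finitely many parameters | Closed form with roots | Closed form |
|---|---|---|---|
| $\Vert x\Vert^2-1$ | yes | yes | yes |
| $\Vert x\Vert^4-1$ or $\sum x_j^4-1$ | yes | yes | no |
| $\sum e^{x_j}-1$ | yes | no | no |
| $\Vert x\Vert-1$ | no | no | no |

The unit ball occurs in three rows, so the choice of defining function is decisive. For a bounded box or a second-order cone, no admissible defining function gives finitely many parameters, because Theorem 1 would make the boundary smooth.

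## 5. Conclusions

For nontrivial translation-invariant classes in $\mathbb R^n$, we have determined exactly when the projection operator of the CPM has a closed form. Beyond balls and half-spaces, the only possibilities are paraboloids of revolution, ellipsoids with two axis lengths, and cylinders over these shapes. Polynomial root-finding enlarges the list to convex polynomials of bounded degree and no further. The results concern exact evaluation at every point. They do not restrict evaluation at special points, numerical approximation of the projection, or the linearized method of [2].
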